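# The Price of FAST—Sharp Asymptotic Limits for Bounded Costs and Few Scenarios

Claude

*Autonomous unpublished manuscript*

The FAST algorithm of Carè, Garatti, and Campi finds a feasible point of a chance-constrained problem with $d$ variables and violation level $\epsilon$ from order $d+1/\epsilon$ scenarios, but has no a priori guarantee on the cost. We determine how good such a guarantee can be, for any algorithm, when the cost is continuous, convex, and below a known bound. Performance is measured by the saving from that bound. The confidence is fixed, $\epsilon\le 1/6$, and the number $N$ of scenarios satisfies $N\epsilon\to\infty$.

On the simplex, as $N\epsilon/d\to0$, the largest fraction of the robust optimal saving that can be guaranteed is asymptotic to $2eN\epsilon/d$. Relative to the value of the scenario program, it is asymptotic to $2N\epsilon/d$. In this regime FAST guarantees no positive fraction. On a convex body with a $\nu$-self-concordant barrier, the second fraction is asymptotically at least $(1+\sqrt{\nu/(N\epsilon)})^{-2}$. A random matrix example shows that this is sharp when $N\epsilon/\nu$ has a positive finite limit.

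*Subject classifications:* chance-constrained optimization; scenario approach; lower bounds; randomized algorithms.

## 1. Introduction

Let $f(x,\delta)$ be the cost of a decision $x\in\mathcal X\subseteq\mathbb R^d$ under an outcome $\delta$ with unknown law $\mathbb P$, where $\mathcal X$ and $f(\cdot,\delta)$ are convex. The chance-constrained problem

$$\min_{x\in\mathcal X,\;l\in\mathbb R}\ l\quad\text{subject to: }\ \mathbb P\{f(x,\delta)\le l\}\ge1-\epsilon\tag{1}$$

is often approached by drawing independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ and computing

$$l_N^*=\min_{x\in\mathcal X}\ \max_{i\le N}f(x,\delta^{(i)}).\tag{2}$$

In the worst case, order $d/\epsilon$ scenarios are needed for the solution of (2) to be feasible for (1); see Campi and Garatti (2008).

Carè et al. (2014) avoid this product with FAST. A design step solves (2) with about $N_1=20d$ scenarios. A detuning step then raises the cost level to a value $l_F^*$ that covers $N_2\approx\epsilon^{-1}\ln(1/\beta)$ further scenarios. The result is feasible with confidence $1-\beta$. To assess its cost, those authors propose inspecting the gap $l_F^*-l_{N_1}^*$, and they report that the loss against the classical method is often negligible.

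This paper asks how small the gap, and the actual loss, can be *guaranteed* to be with so few scenarios, whatever algorithm is used. For costs with a known upper bound, we answer both questions on the simplex, with exact asymptotic constants. For general convex bodies we obtain an asymptotic bound on the gap that is sharp in terms of the barrier parameter.

### 1.1. The Idea Behind the Constants

Suppose that a budget is divided among about $d$ activities, and that each of many rare scenarios needs one activity. FAST funds only the activities requested in its first sample. Detuning cannot correct this, because it leaves the decision unchanged.

A better decision spreads the budget over activities that have not been requested. An even spread is defeated by needs just above the common level, and randomizing the levels gains a factor 2. If all possible needs can be met simultaneously, a further factor $e$ is gained, because a need of probability $p$ contributes only $p(1-p)^N\le1/(eN)$ to the expected unseen probability. Most of our work goes into showing that arbitrary bounded convex costs on the simplex are no harder than this example.

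### 1.2. Structure of the Paper

Section 2 fixes the performance measures. The simplex is treated in §3 and general decision sets in §4. Section 5 constructs the extremal examples, and §6 contains the proofs.

## 2. Background Material

Measurability is taken for granted. The following assumption is in force throughout.

**Assumption 1.** *The set $\mathcal X$ is compact and convex with nonempty interior. Each $f(\cdot,\delta)$ is continuous and convex, and a constant $\bar l$ with $f\le\bar l$ is known.*

We work with the *saving* $r=\bar l-f$, which is concave and nonnegative, and write $r_i=r(\cdot,\delta^{(i)})$. A cost level $l$ corresponds to the saving $s=\bar l-l$.

**Definition 1 (Violation Probability).** A scenario $\delta$ *violates* $(x,s)$ if $r(x,\delta)<s$. The probability of this event is $V(x,s)$, and the pair is *feasible* if $V(x,s)\le\epsilon$.

The scenario saving and the robust optimal saving are
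$$s_N^*=\bar l-l_N^*,\qquad s_\infty^*=\max\{s:\ V(x,s)=0\text{ for some }x\in\mathcal X\}.$$
An *algorithm* knows $\mathcal X,\epsilon,\beta$, receives $r_1,\dots,r_N$, and returns a pair $(x,s)$. It may randomize, and its running time is unrestricted.

**Definition 2 (Attainable Fractions).** The number $g_{\rm cert}$ is the supremum of all $g\in[0,1]$ for which some algorithm satisfies
$$\Pr\{V(x,s)\le\epsilon\ \text{ and }\ s\ge g\,s_N^*\}\ge1-\beta$$
for every $f$ and $\mathbb P$. The number $g_{\rm rob}$ is defined in the same way with $s_\infty^*$ in place of $s_N^*$. Both depend on $\mathcal X,N,\epsilon,\beta$.

The inequality $s\ge gs_N^*$ reads $l-l_N^*\le(1-g)(\bar l-l_N^*)$, so $g_{\rm cert}$ describes what the user can certify from the sample. Since $s_{N_1}^*\ge s_N^*$ for $N_1\le N$, it also limits the a posteriori check of FAST. The saving that the classical method obtains from an extended sample lies between $s_\infty^*$ and $s_N^*$ almost surely.

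All limits involving $N$ are taken along sequences such that

$$\beta\in\,]0,1[\text{ is fixed},\qquad\epsilon\le1/6,\qquad k:=N\epsilon\to\infty.\tag{3}$$

We use the following facts about a $\nu$-self-concordant barrier $F$ for $\mathcal X$; see Nesterov (2004, Chapter 4). It has $\nu\ge1$, has positive definite Hessian, and diverges at the boundary. For interior $x$,

$$h^T\nabla^2F(x)h\le1\ \Rightarrow\ x\pm h\in\mathcal X,\qquad\nabla F(x)^T(y-x)\le\nu\quad\forall y\in\mathcal X.\tag{4}$$

Every convex body in $\mathbb R^d$ has such a barrier with $\nu=d$ (Lee and Yue 2021). For $\tau>0$, the *centered program* on a list of scenarios is

$$\max_{x\in\operatorname{int}\mathcal X,\;s>0}\ \tau\ln s-F(x)\quad\text{subject to: }\ r_i(x)\ge s\ \text{ for all }i\text{ in the list}.\tag{5}$$

A nonnegative concave function is either identically zero or positive on the interior. If no $r_i$ is identically zero, (5) has a unique solution. Otherwise we call the list *degenerate* and take $(\arg\min F,0)$ as its solution.

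## 3. The Price of FAST on the Simplex

Write $|z|=\sum_jz_j$ for $z\ge0$. In this section $\mathcal X=\{x\in\mathbb R_+^n:|x|=1\}$, regarded as a body of dimension $d=n-1$. This is the decision set of the weighted distribution problem of Carè et al. (2014) with one machine, counting idle time as an activity. We use $F(x)=-\sum_j\ln x_j$, with $\nu=n$.

Define a random vector $W$ by drawing $U$ uniformly from $[0,2]$ and setting $W_j=U$ for odd $j$ and $W_j=2-U$ for even $j$. Then

$$|W|\le n+1,\qquad\Pr\{W_j<a\}\le a/2\quad(a\ge0).\tag{6}$$

### 3.1. The Dithered Algorithm

- INPUT: $\epsilon$, $N$ scenarios, and a tolerance $\eta\in\,]0,1/10[$.

1. Set $M=\lfloor\eta N\rfloor$ and $\tau=2(1-\eta)^3(1-7\eta)k/\eta^2$.
2. Draw $t$ uniformly from $\{N-2M+1,\dots,N-M\}$. Let $(x,s)$ solve (5) on the first $t-1$ scenarios.
3. (Dithering step) Draw $W$, put $z_j=(W_j+\eta)x_j$, and form the candidate
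$$\left(\frac z{|z|},\ \frac{\eta^2(1-\eta)}{1+2\eta}\,s\right).$$
4. Generate $\lceil k\rceil$ candidates by independent repetitions of steps 2 and 3.
5. (Selection step) Keep the candidates violated by at most $(1-\eta)M\epsilon$ of the last $M$ scenarios.

- OUTPUT: a kept candidate of largest saving, or a pair with saving zero if none is kept.

### 3.2. Theoretical Results

**Theorem 1.** *On the simplex, under (3) and $N\epsilon/d\to0$,*
$$g_{\rm cert}=(2+o(1))\,\frac{N\epsilon}d.$$
*The dithered algorithm attains this value asymptotically, up to a factor $1-O(\eta)$.*

The next theorem concerns the actual loss, whether or not it can be certified.

**Theorem 2.** *Under the same conditions,*
$$g_{\rm rob}=(2e+o(1))\,\frac{N\epsilon}d.$$

The proofs are in §§6.2 and 6.3.

### 3.3. Discussion

**The sample size of FAST.** Take $N=20d+\lceil\epsilon^{-1}\ln(1/\beta)\rceil$, with $\epsilon\to0$ and $\epsilon d\to\infty$. Then $g_{\rm cert}\sim40\epsilon$ and $g_{\rm rob}\sim40e\epsilon$. Thus no algorithm with this additive sample size guarantees a fixed fraction of the classical saving. FAST guarantees no positive fraction at all (§5.1). These are worst-case statements and are compatible with good behavior on particular problems.

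**Computation.** The dithered algorithm solves only convex programs. The algorithm behind Theorem 2 enumerates exponentially many candidates, and we do not claim that it is practical.

**A comparison with earlier work.** Mohajerin Esfahani et al. (2015) bound the cost of scenario solutions at the classical sample size under regularity conditions. Hong et al. (2021) obtain feasibility from a dimension-free number of scenarios. Lauer (2023) replaces dimension by a ratio of norms to a margin for structured constraints. None of these determines the best cost guarantee over all algorithms when $N\ll d/\epsilon$.

Several of our tools have precedents. Lower bounds based on rare outcomes go back to Ehrenfeucht et al. (1989). Uniform randomization on $[0,2]$ comes from competitive investment and Lotto games (Bell and Cover 1980, Hart 2008). The factor $1/e$ is familiar from the missing mass problem (Berend and Kontorovich 2012). Multipliers are used to bound leave-one-out errors of kernel methods by Jaakkola and Haussler (1999). Other sources are credited in §6.

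## 4. A More General Set-Up

Let $\mathcal X$ now be any set as in Assumption 1, with a barrier of parameter $\nu$. For $g\in\,]0,1[$ define
$$c(g)=\frac g{(1-\sqrt g)^2},\qquad\kappa(g)=1+\sqrt{c(g)}+\nu c(g).$$
The function $c(g)$ is increasing, and its inverse is $g=(1+c^{-1/2})^{-2}$.

The extremal set will be the *spectraplex* $\mathcal S_n$ of real positive semidefinite $n\times n$ matrices of trace one. It has the barrier $-\ln\det$, with $\nu=n$.

### 4.1. Centered FAST

- INPUT: $g\in\,]0,1[$ and $N_1+N_2$ scenarios.

1. Solve (5) on the first $N_1$ scenarios with $\tau=\nu\sqrt{c(g)}$. Let $x_F$ be the decision.
2. (Detuning step) Set $s_F=\min_{i\le N_1+N_2}r_i(x_F)$.

- OUTPUT: $(x_F,s_F)$.

Only the design step differs from FAST. The conditional argument of Carè et al. (2014, §6.1) applies to any design step and gives $\Pr\{V(x_F,s_F)>\epsilon\}\le(1-\epsilon)^{N_2}$.

### 4.2. Theoretical Results

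The first result concerns unrestricted algorithms, and the second concerns those that retain the detuning step.

**Theorem 3.** *Under (3), for any sequence of sets and barriers,*
$$g_{\rm cert}\ge(1-o(1))\left(1+\sqrt{\frac\nu{N\epsilon}}\right)^{-2}.$$
*If $\mathcal X=\mathcal S_n$ and $N\epsilon/n\to c\in\,]0,\infty[$, then $g_{\rm cert}\to(1+c^{-1/2})^{-2}$.*

**Theorem 4.** *For all $N_1,N_2\ge1$, centered FAST satisfies*

$$\Pr\{s_F\ge g\,s_{N_1}^*\}\ge\left[1-\frac{\kappa(g)}{N_1+1}\right]_+^{N_2}.\tag{7}$$

*Fix $g$, and let $\nu\to\infty$, $N_2\to\infty$, and $\nu N_2/N_1\to a\in\,]0,\infty[$. The right-hand side tends to $e^{-ac(g)}$, and this limit is best possible. For every $\eta>0$ there are problems on $\mathcal S_n$, with $\nu=n$, for which the left-hand side has limit superior at most $e^{-ac(g)}+\eta$, however $x_F$ is chosen from the first $N_1$ scenarios.*

Both theorems are proved in §6.4.

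### 4.3. Discussion

Taking $\nu=d$ shows that every convex body admits the fraction $(1-o(1))N\epsilon/d$ when $N\epsilon/d\to0$. Hence no body is harder than the simplex by more than an asymptotic factor 2 for $g_{\rm cert}$, or $2e$ for $g_{\rm rob}$. We do not know whether the simplex is the hardest.

The two theorems also quantify the price of detuning. On $\mathcal S_n$, with $n\to\infty$ and $\epsilon\to0$, an unrestricted algorithm certifies a fraction $g$ from about $nc(g)/\epsilon$ scenarios. With the detuning step of FAST, an even chance of doing so takes $\log_2(1/\beta)$ times as many design scenarios. For $\beta=10^{-9}$ this factor is about 30.

Nesterov (2011) showed that the barrier parameter controls the iterations needed to maximize a nonnegative concave function to relative accuracy. Barriers also control sparsification, where the same spectral edge appears; see Batson et al. (2012) and, for general cones, Saunderson (2025) and Friedland (2026). Those results concern a given function or sum, whereas Theorems 3 and 4 concern scenarios that have not been observed.

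## 5. Examples

We use an elementary occupancy fact. Suppose that each of $m\to\infty$ outcomes has probability $1/N$. The number absent from $N$ draws has mean $m(1-1/N)^N$. Its variance is at most its mean, because the indicators of absence are negatively correlated. The number is therefore $(1+o_P(1))m/e$.

### 5.1. FAST Can Save Nothing

In the regime of Theorem 1, take $m=\lceil3k\rceil$. Let $r(x,\delta)=x_j$ with probability $1/N$ for each $j\le m$, and $r(x,\delta)=x_n$ otherwise. Then $s_\infty^*=1/(m+1)$.

The FAST decision is uniform on the coordinates seen in its design step. With probability tending to one, more than $k$ of the first $m$ coordinates are absent from the whole sample, because $3>e$. Every positive saving is then infeasible for that decision.

### 5.2. Random Needs on the Simplex

A *random need* is the function $r(x)=x_j/h$, where $(j,h)$ is uniform on $\{1,\dots,n\}\times\,]0,1]$. For fixed $x$ and $s>0$,

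$$\Pr\{x_j/h\ge s\}\le\frac1n\sum_j\frac{x_j}s=\frac1{ns}.\tag{8}$$

On the other hand, any finite collection of needs $(j_a,h_a)$ is met with saving at least $1/\sum_ah_a$ by the decision proportional to $\sum_ah_a\mathbf e_{j_a}$, where $\mathbf e_j$ is the $j$th unit vector.

### 5.3. Gaussian Scenarios on the Spectraplex

For a standard Gaussian vector $\xi\in\mathbb R^n$, let
$$r(X,\xi)=\min_{u\in\mathbb R^n}\left\{(\xi-u)^TX(\xi-u)+\frac{\|u\|^2}{\sqrt n}\right\}=\xi^TX(I+\sqrt nX)^{-1}\xi.$$
This function is nonnegative, continuous, and concave on $\mathcal S_n$. The matrix $X(I+\sqrt nX)^{-1}$ has trace at most 1 and norm at most $n^{-1/2}$. Thus $r(X,\xi)$ has mean at most 1 and variance at most $2/\sqrt n$, and

$$\sup_{X\in\mathcal S_n}\Pr\{r(X,\xi)\ge s\}\to0\qquad\text{for every fixed }s>1.\tag{9}$$

A decision fitted to a sample does much better on that sample, as Property 4 will show.

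## 6. Proofs

Fix $\eta\in\,]0,1/10[$ and let $M=\lfloor\eta N\rfloor$. Limits are taken first along the given sequence and then as $\eta\to0$. We write "w.h.p." for "with probability tending to one." In the analysis of our algorithms, all asymptotic estimates are uniform over $f$ and $\mathbb P$.

### 6.1. Three Preliminary Properties

Let $I_t\in[0,1]$ be adapted to a filtration, with conditional means $J_t$ given the past. Orthogonality of martingale differences gives

$$\mathbb E\Big(\sum_t(I_t-J_t)\Big)^2\le\sum_t\mathbb EI_t.\tag{10}$$

A *lottery* is a distribution over pairs $(x,s)$ constructed without the last $M$ scenarios. It is *good* if the mean of $V$ under it is at most $(1-3\eta)\epsilon$.

**Property 1.** *Given at most $k$ lotteries, draw $\lceil k\rceil$ candidates from each and apply the selection and output steps of §3.1. W.h.p. the output is feasible, and its saving is at least the infimum of the savings in each good lottery.*

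*Proof.* By Markov's inequality, a draw from a good lottery has $V\le(1-2\eta)\epsilon$ with probability at least $\eta$. W.h.p. every good lottery therefore produces such a candidate. By the binomial Chernoff bounds, such a candidate is rejected with probability at most $\exp(-\eta^2M\epsilon/2)$. The same bound holds for keeping a candidate with $V>\epsilon$. There are $O(k^2)$ candidates and $M\epsilon\sim\eta k$, so a union bound completes the proof. □

The next argument adapts the forward and reverse martingales of Aden-Ali et al. (2023). A short window preserves the leading constant.

**Property 2.** *Suppose that a randomized rule maps lists of scenarios to pairs and ignores their order. Suppose also that, on every list of length at least two,*

$$\sum_i\Pr\{\text{scenario }i\text{ violates the pair computed from the others}\}\le(1-6\eta)k,\tag{11}$$

*where the probability refers to the rule's randomization. Applying the rule to the first $t-1$ scenarios, with $t$ uniform on $\{N-2M+1,\dots,N-M\}$, gives a lottery that is good w.h.p.*

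*Proof.* Let $I_t$ be the probability, over the randomization, that scenario $t$ violates the pair computed from its predecessors. Its conditional mean $J_t$ given those predecessors is the mean violation probability of that pair.

Let $\mathcal G_t$ consist of the events invariant under permutations of the first $t$ scenarios. These $\sigma$-fields decrease with $t$, and $I_t$ is $\mathcal G_{t-1}$-measurable. Exchangeability and (11) give
$$\mathbb E[I_t\mid\mathcal G_t]\le(1-6\eta)k/t\le(1-4\eta)\epsilon.$$
Apply (10) in reverse time and then in forward time. The result is $\sum_tJ_t\le(1-4\eta)M\epsilon+O_P(\sqrt k)$. Division by $M$ proves the claim. □

**Property 3.** *Let $(x,s)$ solve (5) on a list whose optimal scenario saving is $s^*$.*

*(a) We have $s\ge\tau s^*/(\tau+\nu)$.*

*(b) Suppose that the list is nondegenerate and has length at least two. There are $\mu_i\ge0$ with $\sum_i\mu_i=1$ such that, for every $i$, the solution $(x',s')$ obtained without scenario $i$ and the number $\rho=r_i(x')$ satisfy*

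$$\tau\frac{(s'-s)^2}{ss'}+(\nabla F(x)-\nabla F(x'))^T(x-x')\le\tau\mu_i\frac{s'-\rho}s.\tag{12}$$

*(c) For $\theta\in\,]0,1[$ and any list of length at least two, at most $(1+\tau\theta)/(1-\theta)$ indices have $\rho<\theta s'$.*

*Proof.* For a degenerate list, (a) is trivial. So is (c), since at most one deletion gives $s'>0$. Assume henceforth that the list is nondegenerate.

(a) Let $x^*$ attain $s^*$. Optimality in the direction of $(x^*,s^*)$, together with (4), gives
$$\tau(s^*-s)/s\le\nabla F(x)^T(x^*-x)\le\nu.$$

(b) Slater's condition holds. Hence there are multipliers $\lambda_j\ge0$, satisfying complementary slackness, for which $(x,s)$ maximizes the Lagrangian. Differentiation in $s$ gives $\sum_j\lambda_j=\tau/s$. Put $\mu_j=\lambda_js/\tau$.

The derivative of the Lagrangian toward $(x',s')$ is nonpositive. By concavity of the $r_j$ and complementary slackness,
$$\tau\frac{s'-s}s-\nabla F(x)^T(x'-x)\le\sum_j\lambda_j(s'-r_j(x'))\le\lambda_i(s'-\rho).$$
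Since $(x,s)$ is feasible for the reduced program, we also have
$$\tau\frac{s-s'}{s'}-\nabla F(x')^T(x-x')\le0.$$
Adding the two inequalities gives (12).

(c) Suppose that $\rho<\theta s'$. Then $\mu_i>0$, for otherwise (12) would force $(x',s')=(x,s)$. Thus $r_i(x)=s$. We claim that

$$(\nabla F(x)-\nabla F(x'))^T(x-x')\ge\frac{(s-\rho)^2}{s\rho}.\tag{13}$$

We may assume that $s\ne\rho$. Put $p(u)=x'+u(x-x')$, $\phi(u)=F(p(u))$, and $A(u)=\rho+u(s-\rho)$. The function $A$ is positive on $[0,1]$. For other $u$ with $p(u)\in\mathcal X$, concavity gives $A(u)\ge r_i(p(u))\ge0$.

For $u\in[0,1]$, both points $p(u\pm\phi''(u)^{-1/2})$ lie in $\mathcal X$ by (4). Nonnegativity of $A$ at these parameters yields $\phi''(u)\ge(s-\rho)^2/A(u)^2$. Integration over $[0,1]$ proves (13).

Now (12), (13), and the Cauchy–Schwarz inequality give
$$\tau\mu_i(s'-\rho)\ge\frac{(s'-s)^2}{s'/\tau}+\frac{(s-\rho)^2}\rho\ge\frac{(s'-\rho)^2}{s'/\tau+\rho}.$$
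Consequently,
$$\mu_i\ge\frac{s'-\rho}{s'+\tau\rho}\ge\frac{1-\theta}{1+\tau\theta}.$$
As the $\mu_i$ sum to one, (c) follows. □

### 6.2. Proof of Theorem 1

*Impossibility.* Let a scenario be a random need with probability $2\epsilon$, and the constant function 1 otherwise. By (8), $V(x,s)\ge2\epsilon(1-1/(ns))$ for $s>0$. Every feasible pair therefore has $s\le2/n$.

The sample contains $(2+o_P(1))k$ needs, whose values $h$ sum to $(1+o_P(1))k$. Hence $s_N^*\ge(1-o_P(1))/k$, and $g_{\rm cert}\le(2+o(1))k/n$.

*Attainment.* Extend each saving function to the orthant by $r(z)=|z|\,r(z/|z|)$ and $r(0)=0$. The extension is concave and positively homogeneous, hence superadditive. Being nonnegative, it is also nondecreasing in each coordinate. If $0<|z|\le b$, the pair $(z/|z|,\sigma/b)$ can be violated only when $r(z)<\sigma$.

Let $(x,s)$ solve (5) on a nondegenerate list. The pair $((1-u)x+u\mathbf e_j,(1-u)s)$ satisfies its constraints for $u\in[0,1[$. Differentiating the objective at $u=0$ gives $x_j\ge1/(n+\tau)$. This bound also holds for degenerate lists. The total excess of $x$ over these lower bounds is $\tau/(n+\tau)$. Since $\tau=o(n)$, the dithered vector eventually satisfies
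$$|z|\le\eta+\frac{n+1+2\tau}{n+\tau}\le1+2\eta.$$

We verify (11). For a degenerate list the sum is at most one. Otherwise, use the notation of Property 3(b). At most $\eta^{-2}$ indices have $\mu_i>\eta^2$. For any other index, (12) gives $(s'-s)^2\le\mu_is'^2$, and thus

$$s\ge(1-\eta)s',\qquad\sum_j\frac{(x_j-x_j')^2}{x_jx_j'}\le\frac{\tau\mu_i}{1-\eta}.\tag{14}$$

Put $z_j'=(W_j+\eta)x_j'$. If $z'\ge\eta^2x$, then $r_i(z')\ge\eta^2s\ge\eta^2(1-\eta)s'$, and scenario $i$ does not violate the candidate. A violation therefore requires a coordinate with $x_j'<\eta x_j$ and $W_j<\eta^2x_j/x_j'$. The first condition implies
$$\frac{x_j}{x_j'}\le\frac1{(1-\eta)^2}\,\frac{(x_j-x_j')^2}{x_jx_j'}.$$
By (6) and (14), the probability of a violation is at most $\eta^2\tau\mu_i/(2(1-\eta)^3)=(1-7\eta)k\mu_i$. The sum in (11) is thus at most $\eta^{-2}+(1-7\eta)k$, which suffices for large $k$.

Removing scenarios cannot decrease the scenario saving. By Properties 1, 2, and 3(a), the output is w.h.p. feasible with saving at least
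$$\frac{\eta^2(1-\eta)}{1+2\eta}\,\frac\tau{\tau+n}\,s_N^*=(1-O(\eta)-o(1))\,\frac{2k}n\,s_N^*.\qquad\square$$

### 6.3. Proof of Theorem 2

*Impossibility.* Draw a hidden population of $m=\lceil2ek\rceil$ independent random needs. Give each member probability $1/N$, and give the remaining probability to the constant function 1. This is possible for large $k$ because $2e\epsilon\le e/3<1$. By §5.2, $s_\infty^*\ge(1-o_P(1))/(ek)$.

The sample misses $(2+o_P(1))k$ members. Condition on the indices sampled, the needs observed, and the algorithm's randomization. The output $(x,s)$ is then fixed, while the missing members are still independent random needs. If $s\ge2(1+\eta)/n$, each violates the output with probability at least $1-1/(2+2\eta)>1/2$, by (8). W.h.p. more than $k$ of them do so, making $V(x,s)>\epsilon$.

Averaged over the population, the probability of a feasible output with $s\ge(1+2\eta)(2ek/n)s_\infty^*$ therefore tends to zero, uniformly over algorithms. For each algorithm, some population is at least as unfavorable as this average.

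*Attainment.* We may assume that $s_\infty^*>0$. Let $x^*$ attain it, and put $K=2e(1-9\eta)k$. Divide the scenarios into blocks $0,\dots,4$. Block 2 has size $N'=N-4M$, and the others have size $M$.

Suppose for now that a number $\gamma\in[(1-\eta)s_\infty^*,s_\infty^*]$ is given. Extend $r$ as in §6.2 and divide it by $K\gamma$. Then $z^*=Kx^*$ satisfies $r(z^*,\delta)\ge1$ almost surely. For $R\in\mathbb R_+^n$, define
$$\operatorname{err}(R)=\Pr_{\delta,W}\{r(W+2\eta\mathbf1+R,\delta)<1\}.$$
We first find a vector of small error by asking questions about $z^*$, and then dispense with the answers.

**Step 1: repairing a scenario.** Let $v_j=\eta\lfloor z_j^*/\eta\rfloor$. For a set $Q$ of coordinates, let $v_Q$ equal $v$ on $Q$ and zero elsewhere. To *repair* a scenario starting from $Q$, repeat the following while $r(2\eta\mathbf1+v_Q)<1$. Take a supergradient $a\ge0$ of $r$ at that point, draw $j$ with probability $a_j/|a|$, ask for $v_j$, and add $j$ to $Q$. This resembles the randomized covering step of Pitt (1985).

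Since $v+\eta\mathbf1\ge z^*$,
$$0<r(v+\eta\mathbf1)-r(2\eta\mathbf1+v_Q)\le a^Tv_{Q^c}-\eta|a|.$$
Thus $a\ne0$, and each question increases $|v_Q|$ by at least $\eta$ in conditional expectation. The expected number of questions is at most $1/\eta$ times the expected total increase. In particular, a repair ends almost surely.

Encode each answer by the increase divided by $\eta$, written in unary and followed by a stop bit. The expected number of bits is at most $2/\eta$ times the expected total increase.

**Step 2: collecting coordinates.** Starting from the empty set, repair the first $t$ scenarios of block 1 in succession, where $t$ is uniform on $\{0,\dots,M-1\}$. Let $Q$ be the resulting set. Let $T$ be the set added when a fresh scenario is repaired from $Q$, and put $\bar v=\mathbb E[\,|v_T|\mid Q]$. The increases in $M$ successive repairs sum to at most $K$, so $\mathbb E\bar v\le K/M=O(\epsilon)$.

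Now repair each scenario of block 2 independently, always starting from this same $Q$. Call the added sets $T_1,\dots,T_{N'}$, and put
$$R^\circ=v_{Q\cup T_1\cup\dots\cup T_{N'}}.$$
The expected number of answer bits in both blocks is at most $2\eta^{-1}(K+N'K/M)=O(k)$.

To estimate $\operatorname{err}(R^\circ)$, condition on $Q$. Call $T$ *small* if $|v_T|\le\sqrt k$. Let $p_j$ be the probability that $T$ is small and contains $j$. Let $p_{j\ell}$ be the probability that it is small and contains both $j$ and $\ell$. Let $\chi_j$ indicate that no small $T_i$ contains $j$, and put $Y=\sum_jv_jp_j\chi_j$.

A fresh scenario causes no error if $W+R^\circ\ge v_{Q\cup T}$. Markov's inequality and (6) therefore give
$$\operatorname{err}(R^\circ)\le\frac{\bar v}{\sqrt k}+\frac Y2,\qquad\mathbb E[Y\mid Q]=\sum_jv_jp_j(1-p_j)^{N'}\le\frac K{eN'}.$$

For the variance, put $q=p_j+p_\ell-p_{j\ell}$. Then $q\ge\max(p_j,p_\ell)$ and
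$$\operatorname{Cov}(\chi_j,\chi_\ell)=(1-q)^{N'}-[(1-p_j)(1-p_\ell)]^{N'}\le N'p_{j\ell}(1-q)^{N'-1}.$$
Since $q^2(1-q)^{N'-1}\le4/N'^2$,
$$\operatorname{Var}(Y\mid Q)\le\frac4{N'}\sum_{j,\ell}v_jv_\ell p_{j\ell}\le\frac{4\sqrt k\,\bar v}{N'}=o_P(\epsilon^2).$$
Finally, $K/(2eN')\le(1-5\eta)\epsilon$. Hence, w.h.p.,

$$\operatorname{err}(R^\circ)\le(1-4\eta)\epsilon.\tag{15}$$

**Step 3: dispensing with the answers.** Put $\zeta=\sqrt{K/n}\to0$ and $B=\lceil k\sqrt{\ln(1/\zeta)}\rceil$. Fix the random numbers used in Step 2, and run that step once for every string of $B$ answer bits. Discard runs that need more bits or produce a vector with $|R|>K$. The remaining vectors, together with zero, form a set $\mathcal R$ of size at most $2^B+1$. Its construction does not require $z^*$. Since $B/k\to\infty$, it contains $R^\circ$ w.h.p.

We aggregate these vectors by an asymmetric form of the weighted majority method of Littlestone and Warmuth (1994). Give each vector weight one. Process block 3, pairing each scenario with a fresh $W$. Before round $t$, let $\widehat R_t$ be $1/\zeta$ times the weighted mean of $\mathcal R$. After the round, multiply the weight of each vector that erred by $\zeta$.

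Suppose that the vectors making no error carry at least a fraction $\zeta$ of the weight. Then $\widehat R_t$ dominates their weighted mean, so it makes no error, by concavity and monotonicity. Each error of $\widehat R_t$ therefore multiplies the total weight by at most $2\zeta$.

Condition on the earlier blocks and random numbers, on the event that (15) holds and $R^\circ\in\mathcal R$. Let $\widehat m$ and $m^\circ$ count the errors of the aggregates and of $R^\circ$. Then $\zeta^{m^\circ}\le(2^B+1)(2\zeta)^{\widehat m}$, so
$$\widehat m\le\frac{m^\circ\ln(1/\zeta)+\ln(2^B+1)}{\ln(1/(2\zeta))}=(1+o(1))m^\circ+o(k).$$
The variable $m^\circ$ is binomial with mean at most $(1-4\eta)M\epsilon$. Thus $\mathbb E\widehat m=O(k)$, and (10) gives
$$\sum_t\operatorname{err}(\widehat R_t)\le(1-4\eta)M\epsilon+o_P(k).$$

Draw $t$ uniformly and put $z=W+2\eta\mathbf1+\widehat R_t$, with a fresh $W$. Since $|\widehat R_t|\le K/\zeta=o(n)$, eventually $|z|\le(1+3\eta)n$. In the original units, the lottery
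$$\left(\frac z{|z|},\ \frac{K\gamma}{(1+3\eta)n}\right)$$
is therefore good w.h.p.

**Step 4: finding the scale.** In the original units, let $s_0$ be the minimum of $r_i(\mathbf1/n)$ over block 0. By exchangeability, $\mathbb EV(\mathbf1/n,s_0)\le1/(M+1)=o(\epsilon)$. This single pair is thus a good lottery w.h.p. Also $s_0\ge s_\infty^*/n$ almost surely, because $\mathbf1\ge x^*$. If $s_0=0$, the algorithm can therefore return saving zero.

If $s_0\ge Ks_\infty^*/n$, the pair already has the required saving. Otherwise, $ns_0/K<s_\infty^*\le ns_0$. In that case, one of the first $O(\ln k)$ numbers $(1-\eta)^ins_0$, $i\ge0$, is an admissible $\gamma$, and its index is determined by block 0.

Run Steps 2 and 3 for all these numbers. Apply Property 1, using block 4, to the resulting lotteries and to $(\mathbf1/n,s_0)$. W.h.p. the output is feasible with saving at least
$$\frac{(1-\eta)(1-9\eta)}{1+3\eta}\,\frac{2ek}n\,s_\infty^*.\qquad\square$$

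### 6.4. Proof of Theorems 3 and 4

*Attainment.* Put $\theta=\sqrt g$ and $\tau=\nu\sqrt{c(g)}$. Then
$$\frac\tau{\tau+\nu}=\theta,\qquad\frac{1+\tau\theta}{1-\theta}=\kappa(g).$$
Consider the rule that solves (5) and returns $(x,\theta s)$. By Property 3, it obtains at least a fraction $g$ of the scenario saving and has at most $\kappa(g)$ leave-one-out violations.

For Theorem 3, choose $g$ so that $\nu c(g)=(1-7\eta)k$. Then $\kappa(g)\le(1-6\eta)k$ for large $k$, and $g\ge(1-7\eta)(1+\sqrt{\nu/k})^{-2}$. Properties 1 and 2 give the stated inequality.

For Theorem 4, apply the rule to the first $N_1$ scenarios and write $V=V(x,\theta s)$. Exchangeability gives $\mathbb EV\le\kappa(g)/(N_1+1)$. If no detuning scenario violates this pair, then $s_F\ge\theta s\ge gs_{N_1}^*$. This happens with probability $\mathbb E(1-V)^{N_2}$, and Jensen's inequality yields (7). The limit of its right-hand side follows from $\kappa(g)\sim\nu c(g)$.

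*Impossibility.* We use the Gaussian scenarios of §5.3.

**Property 4.** *Let $m/n\to c\in\,]0,\infty[$ and $0<b<(1+c^{-1/2})^2$. For $m$ independent Gaussian scenarios, w.h.p. some $X\in\mathcal S_n$ has $r(X,\xi_i)\ge b$ for every $i$.*

*Proof.* Let $G$ have rows $\xi_i^T$. The empirical spectral distribution of $G^TG/m$ converges in probability to a law whose support has upper endpoint $(1+c^{-1/2})^2$ (Marchenko and Pastur 1967). Choose $b'$ strictly between $b$ and this endpoint. For some fixed $\alpha>0$ and $q=\lfloor\alpha n\rfloor$, the $q$ largest squared singular values of $G$ are w.h.p. at least $b'm$.

Let $\Pi$ and $\Pi'$ project onto the corresponding right and left singular subspaces. Then $G\Pi G^T\succeq b'm\Pi'$ w.h.p. By orthogonal invariance, $\Pi'$ is a uniformly distributed projection of rank $q$ in $\mathbb R^m$. Each $\Pi'_{ii}$ has the law of the share of the first $q$ coordinates in the squared norm of a standard Gaussian vector. Exponential chi-square tail bounds and a union bound give $\min_i\Pi'_{ii}\ge(1-o_P(1))q/m$. Hence, simultaneously for all $i$,
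$$r(\Pi/q,\xi_i)=\frac{\xi_i^T\Pi\xi_i}{q+\sqrt n}\ge(1-o_P(1))\,b'.\qquad\square$$

For Theorem 3, let $c'=(1+2\eta)c$ and $0<b<(1+c'^{-1/2})^2$. Let a scenario be Gaussian with probability $(1+\eta)\epsilon$, and the constant $b$ otherwise. W.h.p. the sample has at most $c'n$ Gaussian scenarios, so $s_N^*\ge b$ w.h.p. by Property 4. By (9), every feasible pair has $s<1+\eta$ for large $n$. Therefore $\limsup g_{\rm cert}\le(1+\eta)/b$. Let $b$ increase to its upper limit and then let $\eta\to0$.

For Theorem 4, choose $0<c'<c''<c(g)$, and then $b$ with $1/g<b<(1+c''^{-1/2})^2$. Let a scenario be Gaussian with probability $\pi=c'n/N_1\to0$, and the constant $b$ otherwise. As above, $s_{N_1}^*\ge b$ w.h.p.

Since $gb>1$, (9) shows that, conditionally on any design, each detuning scenario has saving below $gb$ with probability at least $\pi(1-o(1))$. Consequently,
$$\Pr\{s_F\ge gs_{N_1}^*\}\le\big(1-\pi(1-o(1))\big)^{N_2}+o(1)\to e^{-ac'}.$$
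Taking $c'$ close enough to $c(g)$ completes the proof. □
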